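# Limits of multicommodity flow bounds: random walks confined to radius two

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sinclair showed that a lazy reversible Markov chain supporting a multicommodity flow of congestion $\rho$ on paths of length $\ell$ mixes in time $O(\rho\ell\log(1/\pi_{\min}))$. We ask whether the flow guarantees any progress within a time depending on $\rho$ and $\ell$ alone. For instance, must random walk on a highly symmetric graph travel a fixed fraction of the diameter?

The answer is no. For all $D,T\ge2$ we construct a finite arc-transitive graph of diameter $\Theta(D)$, and hence with $\rho,\ell=\Theta(D)$, on which random walk stays within distance two of its starting point for $T$ steps with high probability. The radius two is best possible. It follows that Sinclair's resistance, unlike the spectral gap and the conductance, need not improve when a chain is raised to a power. The graphs have very large degree, and for fixed $D$ their size is doubly exponential in a power of $T$.

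## 1 Summary

One of the main ways to prove that a reversible Markov chain mixes rapidly is to route flow between all pairs of states without overloading any transition. Sinclair [12], building on work of Diaconis and Stroock [2], showed that a flow of congestion $\rho$ on paths of length at most $\ell$ bounds the relaxation time by $\rho\ell$. For a lazy chain with uniform stationary distribution on $N$ states, the mixing time is then $O(\rho\ell\log N)$. He also proved a converse: the least possible congestion, which he called the *resistance*, is at most a constant times the mixing time.

It is natural to blame the factor $\log N$ on the severity of variation distance, which stays large as long as any trace of the initial state can be detected. One might hope that coarser forms of progress are governed by the flow alone. The simplest test is the distance travelled by the walk, and the most favourable setting is a graph whose automorphisms act transitively on oriented edges. Such a graph is called *arc-transitive*. It has no bad starting points, shortest paths give an optimal flow, and $\rho\ell$ is of the order of the squared diameter. The hope is then just that the walk moves at least diffusively. The best general result of this kind that we know is due to Lee and Peres [6], who prove a diffusive lower bound on finite transitive graphs up to the relaxation time and ask what happens afterwards.

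A related question concerns the powers $P^t$ of a chain. For a lazy chain the spectral gap of $P^t$ grows linearly in $t$ until it is of constant order. Kwok and Lau [5] proved that the conductance of a lazy regular graph likewise grows at least as fast as $\sqrt t$. The resistance agrees with the inverse conductance up to a factor $O(\log N)$ [7, 12], so one might expect it to fall as $1/\sqrt t$. The closest negative result is an example of Mendel and Naor [9], in which a walk on a bounded-degree expander is slow when measured by the logarithm of the graph distance. The resistance of such a walk, however, does fall as $1/t$.

In Section 2 we state our main result, Theorem 3, which shows that both expectations fail. However large $D$ and $T$ may be, there is an arc-transitive graph of diameter between $D$ and $64D$ on which the walk, with high probability, remains within distance two of its start for $T$ steps. No function of $\rho$ and $\ell$ can therefore bound the time needed to cover a fixed fraction of the transportation distance to equilibrium. We also show that two cannot be replaced by one.

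The construction occupies Section 3. It is a Bernoulli–Laplace model with many urns, in which a prescribed number of balls is exchanged between every pair of urns at each step. (The two-urn model is an example in [12], and a many-urn model with single exchanges is studied in [10]. The idea of obtaining a transitive example by filling an inhomogeneous network with labelled particles appears in work of Hermon and Kozma [4].) Our urns grow rapidly in size. After one step the balls from a given urn form a tiny minority in the larger urns they have reached. A second, well-chosen step can then carry them along long-range exchanges that a random step would rarely assign to them. In this way two chosen steps reproduce the effect of $T$ random ones.

Section 4 gives applications. We obtain chains of arbitrarily large resistance whose first $T$ powers all retain a fraction $1-\epsilon$ of it. We show that the Lee–Peres bound for Cayley graphs cannot be extended from the relaxation time to the standard flow estimate for that time. As a by-product, our graphs satisfy a Poincaré inequality with an absolute constant in every Hadamard space.

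Two restrictions should be noted. For fixed $D$ the confinement time is only a power of $\log\log N$, so we do not show that the full factor $\log N$ is needed. Also, our graphs have very large degree, and they do not settle Conjecture 2.5 of [6].

## 2 Bounds on the rate of escape

Let $P$ be an irreducible Markov chain on a finite set $X$, reversible with respect to $\pi$. For an oriented edge $e=(e^-,e^+)$ put $Q(e)=\pi(e^-)P(e^-,e^+)$. As in [12], a *flow* $f$ assigns non-negative weights to simple paths, so that the paths from $x$ to $y$ have total weight $\pi(x)\pi(y)$ whenever $x\ne y$. Write $f(e)$ for the total weight of paths through $e$, and $\ell(f)$ for the greatest length of a path of positive weight. The congestion of $f$ and the resistance of $P$ are

$$\rho(f)=\max_e\frac{f(e)}{Q(e)},\qquad \rho(P)=\inf_f\rho(f).$$

By [12, Corollary 6′], the second eigenvalue satisfies $1-\lambda_1\ge 1/\rho(f)\ell(f)$.

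For a metric $d$ on $X$, let $\bar d=\sum_{x,y}\pi(x)\pi(y)d(x,y)$. When $P$ is simple random walk on a graph $G$, we take $d$ to be the graph distance and denote the walk by $Z_0,Z_1,\dots$. The following facts are standard (see [2, 11]).

**Proposition 1** *(i) For any metric $d$ on $X$,*
$$\bar d\ \le\ \rho(P)\sum_eQ(e)\,d(e^-,e^+).$$
*(ii) For random walk on a connected arc-transitive graph $G$, we have $\rho(P)=\bar d\ge\frac12\operatorname{diam}G$. The infimum is attained by a flow with $\ell(f)=\operatorname{diam}G$.*

**Proof:** The triangle inequality along each path of a flow gives $\bar d\le\sum_ef(e)d(e^-,e^+)$, which implies (i).

For (ii), divide the flow from $x$ to $y$ equally among all shortest paths. By symmetry $f(e)/Q(e)$ does not depend on $e$. Since $\sum_ef(e)=\bar d$ and $\sum_eQ(e)=1$, we get $\rho(f)=\bar d$, and this is optimal by (i). Averaging $d(x,y)\le d(x,z)+d(z,y)$ over $z$ gives $\operatorname{diam}G\le2\bar d$. □

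Symmetry does force the walk to move a little.

**Proposition 2** *On a connected arc-transitive graph of diameter at least three, $\Pr[d(Z_0,Z_2)=2]>\frac13$.*

**Proof:** Call this probability $\delta$. Let $\Delta$ be the degree, and $B(x)$ the ball of radius one about $x$. By arc-transitivity, $|B(y)\setminus B(x)|=\delta\Delta$ for all adjacent $x,y$. If $d(x,y)=3$ then $B(x)$ and $B(y)$ are disjoint, so $\Delta+1=|B(y)\setminus B(x)|\le3\delta\Delta$. □

Our main result says that the walk need get no further.

**Theorem 3** *For all integers $D,T\ge2$ there is a finite, connected, non-bipartite, arc-transitive graph $G$ such that*

*(i) $D\le\operatorname{diam}G\le64D$;*

*(ii) from any initial state, with probability at least $1-2^{-100D^2T^2}$,*
$$d(Z_0,Z_t)\le2\qquad\text{for all }t\le T;$$

*(iii) the number $N$ of vertices satisfies $\log_2\log_2N\le2\,(200D^2T^2)^{D+1}$.*

The proof is given in the next section. Parts (i) and (ii) imply that

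$$\mathbb E\,d(Z_0,Z_t)\le3,\qquad \mathbb E\,d(Z_0,Z_t)^2\le5\qquad(t\le T).\tag{1}$$

Let $W(t)$ be the transportation distance between $P^t(x,\cdot)$ and $\pi$, i.e., the least expected graph distance under a coupling of the two. By symmetry it does not depend on $x$.

**Corollary 4** *Random walk on the graph of Theorem 3 has $\rho(P)\ge D/2$, and supports a flow with $\rho(f),\ell(f)\le64D$. For $1\le t\le T$,*
$$W(t)\ge\Big(1-\frac6D\Big)W(0)\qquad\text{and}\qquad\rho(P^t)\ge\frac{\rho(P)}3.$$

**Proof:** The first sentence follows from Proposition 1(ii). We have $W(0)=\bar d\ge D/2$, while (1) and the triangle inequality give $W(t)\ge W(0)-3$. Finally, Proposition 1(i), applied to $P^t$ with the metric of $G$, gives $\bar d\le3\rho(P^t)$. □

**Remark:** The lazy walk $\frac12(I+P)$ makes at most $t$ moves in $t$ steps, so it too satisfies Theorem 3(ii) and (1). Its resistance is $2\rho(P)$. Thus the phenomenon is not caused by periodicity. □

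## 3 An urn model

Fix $D,T\ge2$, and put

$$L=100D^2T^2,\qquad k=(2L)^D,\qquad w_i=2^{L(2k+i)}\quad(0\le i\le k).$$

Since $\log_2(2L)\le8+2DT$, we have $4+T\log_2(32k+32)\le4+6T+DT(8+2DT)\le L$. That is,

$$16\,(32k+32)^T\le2^L.\tag{2}$$

Define a symmetric matrix $q$ of positive integers by

$$q_{ij}=q_{ji}=2^{i-j}w_i\quad(i<j),\qquad q_{ii}=16^{-T}w_i\quad(i<k),\qquad q_{kk}=w_k.$$

Let $n_i=\sum_jq_{ij}$ and $n=\sum_in_i$. Summing geometric series gives

$$\sum_{h<i}q_{hi}\ \le\ \sum_{h<i}w_h\ \le\ 2^{1-L}w_i\ \le\ q_{ii},\qquad \tfrac12w_i\le n_i\le2w_i,\qquad n\le4w_k.\tag{3}$$

A *state* is a placement of $n$ labelled balls in urns $0,\dots,k$, with exactly $n_i$ balls in urn $i$. The *table* $R(x,y)$ of two states has as its $(i,j)$ entry the number of balls that are in urn $i$ in $x$ and in urn $j$ in $y$. The graph $G$ has the states as its vertices, with $x$ and $y$ adjacent iff $R(x,y)=q$.

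Adjacency is symmetric because $q$ is, and there are no loops. Any two pairs of states with the same table differ by a relabelling of the balls, so $G$ is arc-transitive. In one step of the random walk, each urn $i$ is independently and uniformly divided into parts of sizes $q_{i0},\dots,q_{ik}$, and part $j$ is sent to urn $j$.

All our upper bounds on distances come from one observation. Given states $x$ and $y$, call a ball *displaced* if its urns in $x$ and $y$ differ. A *routing* assigns an intermediate urn to each displaced ball. Its *load* on $(i,m)$ is the number of displaced balls that start in urn $i$ and have intermediate urn $m$. The routing is *balanced* if, for all $i$ and $m$, this load equals the number of displaced balls that finish in urn $i$ and have intermediate urn $m$.

**Lemma 5** *If there is a balanced routing from $x$ to $y$ whose load on each $(i,m)$ is at most $q_{im}$, then $x$ and $y$ have a common neighbour.*

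**Proof:** Let $\alpha_{im}$ be the loads. Urn $i$ contains $n_i-\sum_m\alpha_{im}=\sum_m(q_{im}-\alpha_{im})$ balls that are not displaced. Assign $q_{im}-\alpha_{im}$ of them to intermediate urn $m$. Placing every ball in its intermediate urn gives a placement $z$ with $R(x,z)=R(y,z)=q$. It is a state because the column sums of $q$ are the $n_m$. □

By a *round* we mean a set of disjoint exchanges of two balls, with at most $q_{ij}$ exchanges between urns $i$ and $j$ for each $i<j$.

**Lemma 6** *States that differ by a round have a common neighbour.*

**Proof:** Route both balls of an exchange between $i<j$ through urn $j$. This routing is balanced. Its load on $(i,j)$ is at most $q_{ij}$, and its load on $(j,j)$ is at most $\sum_{i<j}q_{ij}\le q_{jj}$ by (3). Now apply Lemma 5. □

Adjacent states differ by a round, so $G$ contains triangles and is not bipartite. We next estimate its diameter.

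**Lemma 7** *The graph $G$ is connected, and $D\le\operatorname{diam}G\le64D$.*

**Proof:** For the lower bound, put $a_s=(2L)^s$. Along any edge, the number of balls that pass from urns numbered at most $a_s$ to urns numbered above $a_{s+1}$ is at most

$$\sum_{i\le a_s}w_0\,2^{(L+1)i-a_{s+1}}\ \le\ 2w_0\,2^{-(L-1)a_s}.$$

The sum of these bounds over $s\ge0$ is at most $2^{3-L}w_0<n_0$. Hence, on any path $x_0,x_1,\dots$, some ball that starts in urn $0$ lies in an urn numbered at most $a_s$ in $x_s$, for every $s$. Since $n_0\le n_k$, there is a state in which all the balls from urn $0$ of $x_0$ lie in urn $k=a_D$. Its distance from $x_0$ is at least $D$.

For the upper bound, define a *batch* to be a set of disjoint exchanges between urn $k$ and the other urns, at most $w_h/2$ of which involve urn $h$, for each $h<k$. We claim that a batch can be carried out in at most $4D$ rounds.

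Let $c_0=0$ and $c_s=L^{s-1}$ for $s\ge1$, and note that $c_{2D}\ge k$. Suppose that ball $a$ in urn $h$ is to be exchanged with ball $b$ in urn $k$. Put $h_s=\min\{h+c_s,k\}$, and let $\sigma\le2D$ be the first index with $h_\sigma=k$. Set $b_\sigma=b$, and reserve an auxiliary ball $b_s$ in urn $h_s$ for $0<s<\sigma$. All the balls used by the batch can be taken distinct, since by (3) an urn $m<k$ has to supply at most

$$\tfrac12w_m+\tfrac12\sum_{h<m}w_h\ \le\ q_{m,m+1}+q_{mm}\ \le\ n_m.$$

In rounds indexed by $s=1,\dots,2D$, exchange $a$ with $b_s$ if $s\le\sigma$. Then, in rounds indexed by $s=2D-1,\dots,1$, exchange $b$ with $b_s$ if $s<\sigma$. This interchanges $a$ and $b$ and restores the auxiliary balls.

An exchange with index $s$ takes place between urns $h_{s-1}$ and $h_s$, and $h_{s-1}=h+c_{s-1}$ determines $h$. That pair of urns is therefore used at most $w_h/2$ times in the round. Its allowance is

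$$q_{h_{s-1}h_s}\ \ge\ w_h\,2^{Lc_{s-1}-c_s}\ \ge\ w_h/2,$$

which proves the claim. By Lemma 6, states that differ by a batch are at distance at most $8D$.

Now let $x$ and $y$ be arbitrary. By (3) we have $n-n_k\le n_k/2$, so at least $n-n_k$ balls lie in urn $k$ in both states. Let $z$ be a state whose urns $0,\dots,k-1$ are filled with such balls. Since $n_h\le2w_h$, four batches lead from $x$ to $z$, and four lead from $y$ to $z$. Hence $d(x,y)\le64D$. □

We turn to the random walk. A single ball follows the Markov chain $M(i,j)=q_{ij}/n_i$, which is reversible with respect to the weights $n_i$. The matrix

$$r^{(t)}_{ij}=n_iM^t(i,j)$$

is therefore symmetric. The table of the walk stays very close to it. Write $\|\cdot\|$ for the sum of the absolute values of the entries of a matrix, and put $\eta=4^{-k}w_0$.

**Lemma 8** *With probability at least $1-2^{-k}$, we have $\|R(Z_0,Z_t)-r^{(t)}\|\le\eta$ for all $t\le T$.*

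**Proof:** Let $R^{(t)}=R(Z_0,Z_t)$ and $\xi^{(t)}=R^{(t)}-R^{(t-1)}M$. Given the walk up to time $t-1$, the entry $R^{(t)}_{ij}$ is a sum of independent hypergeometric variables, one for each urn $m$, with means $R^{(t-1)}_{im}M(m,j)$. Each has variance at most its mean, so $\mathbb E|\xi^{(t)}_{ij}|\le\sqrt n$.

We have $R^{(t)}-r^{(t)}=\sum_{s=1}^t\xi^{(s)}M^{t-s}$, and right multiplication by a stochastic matrix does not increase $\|\cdot\|$. By Markov's inequality for $\sum_{s\le T}\|\xi^{(s)}\|$, the probability of failure is at most

$$\frac{T(k+1)^2\sqrt n}{\eta}\ \le\ 2T(k+1)^2\,2^{2k-Lk/2}\ \le\ 2^{-k}.\qquad\square$$

The key step is that every such table can be realised by a path of length two.

**Lemma 9** *If $\|R(x,y)-r^{(t)}\|\le\eta$ for some $1\le t\le T$, then $x$ and $y$ have a common neighbour.*

**Proof:** Write $R=R(x,y)$ and $r=r^{(t)}$, and let $i^*=\min\{i+t,k\}$. From (3), for all $i$ and $j$,

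$$M(i,j)\le2^{1+i-j},\qquad M(i,i)\ge\tfrac12\,16^{-T},\qquad M(i,\min\{i+1,k\})\ge\tfrac14.$$

There are $(k+1)^{t-1}$ trajectories of length $t$ from $i$ to $j$, each of probability at most $2^{t+i-j}$. This gives the first of the following bounds, and the other two come from single trajectories:

$$r_{ij}\le(2k+2)^Tq_{ij}\quad(i<j),\qquad r_{ii}\ge2^{-5T^2}w_i,\qquad r_{ii^*}\ge\tfrac12\,4^{-T}w_i.$$

Every entry of $q$ is at least $2^{-k}w_0\ge4\eta$, and $\eta$ is at most half of each of the two lower bounds. Put $S_{ij}=\min\{R_{ij},R_{ji}\}$ and $A=2(2k+2)^T$. Using the symmetry of $r$, and (3), we obtain

$$S_{ij}\le Aq_{ij}\quad(i<j),\tag{4}$$

$$R_{ii}\ \ge\ 2^{-5T^2-1}w_i\ \ge\ \sum_{m<i}q_{im},\tag{5}$$

$$S_{ii^*}\ \ge\ 4^{-T-1}w_i\ \ge\ q_{ii}\quad(i<k).\tag{6}$$

For each $h<j$, form $S_{hj}$ disjoint *pairs*, each consisting of a ball going from $h$ to $j$ and a ball going from $j$ to $h$. We call $h$ the lower end and $j$ the upper end of such a pair. The number of displaced balls left unpaired is $\sum_{h<j}|R_{hj}-R_{jh}|\le\eta$. Since $x$ and $y$ have the same urn sizes, equally many unpaired balls leave and enter each urn.

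We route all unpaired balls through urn $0$, and the two balls of a pair through a common intermediate urn. Any such routing is balanced. A pair with ends $h,j$ and intermediate urn $m$ adds one unit of load to each of $(h,m)$ and $(j,m)$.

We choose the intermediate urns in stages $h=0,1,\dots,k-1$. Stage $h$ deals with the pairs whose lower end is $h$, subject to two rules:

(a) after the stage, the load on $(h,m)$ is at most $q_{hm}$ for every $m$;

(b) only intermediate urns $m\ge h$ are used, and $m=h$ is used only by pairs with upper end $h^*$.

Later stages add no load to $(h,m)$.

Suppose that all stages before $i$ are complete, where $0\le i\le k$, and let $\beta_{im}$ be the current load on $(i,m)$. We claim that

$$\beta_{im}\le q_{im}\qquad\text{for all }m.\tag{7}$$

Put $\mu=\min\{i,m\}$ and $\nu=\max\{i,m\}$. Any pair counted in $\beta_{im}$ has upper end $i$, and by (b) its lower end is either equal to $m$ or less than $\mu$. There are thus three contributions.

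First, the unpaired balls contribute at most $\eta\le q_{im}/4$.

Second, by (b), pairs with lower end $m$ contribute only if $m<i=m^*\le m+T$. By (a), their number is then at most $q_{mm}=16^{-T}w_m\le8^{-T}q_{im}\le q_{im}/4$.

Third, for each $h<\mu$, the pairs with lower end $h$ contribute at most $\min\{q_{hm},S_{hi}\}$, again by (a). By (4), this is at most $Aq_{h\nu}\le Aw_h2^{\mu-\nu}$. We sum over $h$ using (3), and note that $q_{im}\ge16^{-T}w_\mu2^{\mu-\nu}$. The total is at most

$$A\,2^{1-L}w_\mu2^{\mu-\nu}\ \le\ 4\,(32k+32)^T\,2^{-L}q_{im}\ \le\ q_{im}/4,$$

by (2). This proves (7).

If $i<k$, we must now carry out stage $i$. Let $u$ be the number of pairs with lower end $i$. Counting the balls that start in urn $i$ gives $n_i=R_{ii}+\sum_m\beta_{im}+u$. By (5), the capacity still available is

$$\sum_{m\ge i}(q_{im}-\beta_{im})\ \ge\ n_i-\sum_{m<i}q_{im}-\sum_m\beta_{im}\ =\ u+R_{ii}-\sum_{m<i}q_{im}\ \ge\ u,$$

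and each term on the left is non-negative by (7). By (6), we can send exactly $q_{ii}-\beta_{ii}$ pairs with upper end $i^*$ through urn $i$. We distribute the remaining pairs arbitrarily among the urns $m>i$, at most $q_{im}-\beta_{im}$ to urn $m$. The last display shows that there is room. Rules (a) and (b) then hold for stage $i$.

When all stages are complete, the loads on $(i,m)$ are at most $q_{im}$, by (a) for $i<k$ and by (7) for $i=k$. Lemma 5 completes the proof. □

**Proof of Theorem 3:** We have seen that $G$ is arc-transitive and not bipartite. Connectedness and (i) are Lemma 7. Part (ii) follows from Lemmas 8 and 9, since $k\ge L$. For (iii), we have $N\le(k+1)^n$ and $n\le2^{3Lk+2}$, so $\log_2\log_2N\le4Lk=2(2L)^{D+1}$. □

## 4 Applications

### (i) The resistance of powers

Corollary 4 leaves open the possibility that taking powers always reduces a large resistance by some modest factor. Even this is false.

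**Theorem 10** *For all integers $D,T\ge2$ and all $\epsilon\in(0,1)$, there is an ergodic reversible chain $\tilde P$, with uniform stationary distribution, such that $D/6\le\rho(\tilde P)\le64D$ and*
$$\rho(\tilde P^t)\ \ge\ (1-\epsilon)\,\rho(\tilde P)\qquad\text{for }1\le t\le T.$$

**Proof:** Choose an integer $J$ with $(1-\epsilon)^J<\frac13$, and let $P$ be the walk of Theorem 3 with parameters $D$ and $T^J$. Start with $s=1$. As long as some $t\le T$ satisfies $\rho(P^{st})<(1-\epsilon)\rho(P^s)$, replace $s$ by $st$. After $J$ replacements we would have $s\le T^J$ and $\rho(P^s)<\rho(P)/3$, contrary to Corollary 4. The process therefore stops earlier, with $\rho(P)/3\le\rho(P^s)\le\rho(P)$. Take $\tilde P=P^s$. □

In particular, there is no general inequality of the form $\rho(P^t)\le C+\delta(t)\rho(P)$, with $C$ constant and $\delta(t)<1$, for even one value of $t$.

### (ii) Escape rates in Cayley graphs

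Lee and Peres [6, Theorem 1.2] proved that random walk on a finite connected transitive graph of degree $\Delta$ satisfies

$$\mathbb E\,d(Z_0,Z_t)^2\ \ge\ \frac t{2\Delta}\qquad\text{for }t\le(1-\lambda_1)^{-1}.\tag{8}$$

For Cayley graphs, the path method gives $(1-\lambda_1)^{-1}=O(\Delta\operatorname{diam}^2)$ [1]. The next result shows that (8) does not extend to that time scale, whatever constants are allowed.

**Theorem 11** *For all integers $D\ge2$ and $K\ge1$ there is a finite Cayley graph, of some degree $\Delta$ and of diameter between $D$ and $129D$, on which $\mathbb E\,d(Z_0,Z_t)^2\le26$ for all $t\le K\Delta$.*

**Proof:** Choose $T\ge6K$ with $3\cdot2^{-T}(129D)^2\le1$, and let $G$ be the graph of Section 3. The symmetric group $S_n$ acts on $G$. Let $H$ be the stabiliser of a state $o$. Let $\sigma$ be an involution that takes $o$ to a neighbour; one exists because neighbours differ by a round. Consider the right Cayley graph of $S_n$ with generators $(H\setminus\{1\})\cup\{\sigma\}$. Its degree is $\Delta=|H|\ge n_0\ge2^k$.

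The neighbours of $go$ in $G$ are the states $gh\sigma o$ with $h\in H$. Hence

$$d_G(go,g'o)\ \le\ d(g,g')\ \le\ 2\,d_G(go,g'o)+1,\tag{9}$$

which gives the bounds on the diameter.

Group the steps of the walk as $h_1\sigma h_2\sigma\cdots$, where $h_j\in H$ is the product of a run of steps other than $\sigma$. The $h_j$ are independent. A run is empty with probability $1/\Delta$, and otherwise its first factor is within variation distance $1/\Delta$ of uniform on $H$. So each $h_j$ is within $2/\Delta$ of uniform. The first $T$ moves of the projected walk $Z_to$ can therefore be coupled with random walk on $G$, with failure probability at most $2T/\Delta\le2^{-T}$.

The probability that $\sigma$ is used $T$ or more times in $K\Delta$ steps is at most $\binom{K\Delta}T\Delta^{-T}\le(eK/T)^T\le2^{-T}$. By Theorem 3(ii) and (9), with probability at least $1-3\cdot2^{-T}$ we have $d(Z_0,Z_t)\le5$ for all $t\le K\Delta$. The result follows from the choice of $T$. □

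**Remark:** Taking $K=129^2D^2$ and letting $D\to\infty$, we see that no $c>0$ makes $\mathbb E\,d(Z_0,Z_t)^2\ge ct/\Delta$ valid for all $t\le c\Delta\operatorname{diam}^2$. Conjecture 2.5 of [6] asserts this inequality in the shorter range $t\le c\operatorname{diam}^2$. In our examples $\Delta$ is far larger than $\operatorname{diam}^2$, so they do not contradict it. □

### (iii) Poincaré inequalities

One might suspect that the confinement is caused by a bottleneck. In fact it forces a large spectral gap, even for maps into a Hadamard space, i.e., a complete CAT(0) space $(Y,d_Y)$.

The only property of such spaces that we need is the following (see [3, Section 1.1]). Every finitely supported probability measure $\mu$ on $Y$ has a barycentre $b$ satisfying

$$d_Y(b,y)^2+\int d_Y(b,z)^2\,d\mu(z)\ \le\ \int d_Y(y,z)^2\,d\mu(z)\qquad\text{for all }y\in Y.\tag{10}$$

Start the walk in its stationary distribution. For $\psi:X\to Y$, put

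$$\mathcal E_t(\psi)=\mathbb E\,d_Y(\psi(Z_0),\psi(Z_t))^2,\qquad \mathcal V(\psi)=\sum_{x,y}\pi(x)\pi(y)\,d_Y(\psi(x),\psi(y))^2.$$

The proof below combines (1) with a version of the barycentric smoothing argument of Mendel and Naor [8].

**Proposition 12** *On the graph of Theorem 3 with $T\ge60$, every map $\psi$ into a Hadamard space satisfies $\mathcal V(\psi)\le80\,\mathcal E_1(\psi)$.*

**Proof:** Join $Z_0$ to $Z_t$ by a uniformly random shortest path $p$. By arc-transitivity, $\mathbb E\big[|p|\,\mathbf 1_{e\in p}\big]=Q(e)\,\mathbb E|p|^2$ for every oriented edge $e$. Cauchy–Schwarz along $p$, together with (1), gives

$$\mathcal E_t(\psi)\le5\,\mathcal E_1(\psi)\qquad(t\le T).\tag{11}$$

The same argument with independent endpoints shows that the least $\gamma$ such that $\mathcal V\le\gamma\,\mathcal E_1$ for all maps into $Y$ is finite.

Let $\mu_x$ be the law of $\psi(Z_s)$ given $Z_0=x$, where $s$ is uniform on $\{0,\dots,T-1\}$. Let $\phi(x)$ be its barycentre, and put $V_s=\mathbb E\,d_Y(\phi(Z_0),\psi(Z_s))^2$. Applying (10) to $\mu_x$ with $y=\psi(x)$, and using (11), gives $V_0\le5\,\mathcal E_1(\psi)$. Since $\sqrt{V_T}\le\sqrt{V_0}+\sqrt{\mathcal E_T(\psi)}$, it follows that $V_T-V_0\le15\,\mathcal E_1(\psi)$.

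Next apply (10) to $\mu_{Z_1}$ with $y=\phi(Z_0)$, and take expectations:

$$\mathcal E_1(\phi)\ \le\ \frac1T\sum_{s<T}(V_{s+1}-V_s)\ =\ \frac{V_T-V_0}T\ \le\ \frac14\,\mathcal E_1(\psi).$$

Consequently

$$\sqrt{\mathcal V(\psi)}\ \le\ 2\sqrt{V_0}+\sqrt{\mathcal V(\phi)}\ \le\ \Big(2\sqrt5+\tfrac12\sqrt\gamma\Big)\sqrt{\mathcal E_1(\psi)}.$$

Thus $\sqrt\gamma\le2\sqrt5+\frac12\sqrt\gamma$, and so $\gamma\le80$. □

With $Y=\mathbb R$ this gives $1-\lambda_1\ge1/80$, whereas the bound $1/\rho(f)\ell(f)$ is at most $2/D^2$ for every flow. Moreover, by transitivity at least half of all pairs of vertices are at distance $D/2$ or more. So as $D\to\infty$ these graphs admit no uniform coarse embedding into any Hadamard space. The existence of metric spaces with that property is a theorem of Eskenazis, Mendel and Naor [3], who proved it using metric cotype.
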